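# Minmax regret $k$-connected Steiner subnetworks: nearly quadratic conditional and monotone lower bounds for $k\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A general method of Averbakh solves a minmax regret bottleneck problem with interval weights by solving up to linearly many problems without uncertainty. We study whether this overhead is necessary for one of his examples, in which terminals of an $n$-node network must be joined by a subnetwork that is itself $k$-edge-connected or $k$-node-connected. For every fixed $k\ge3$, an optimal solution can encode the whole truth table of a Boolean circuit. Hence an $O(n^{2-\varepsilon})$ algorithm for this example would give subquadratic algorithms for all minmax regret bottleneck problems whose feasibility test is given as a circuit of almost linear size. Unless satisfiability of general circuits can be decided exponentially faster than by enumeration, no finite approximation ratio is achievable in that time. Without any hypothesis, monotone straight-line programs need $\Omega(n^2/\log^6n)$ steps to compute the optimal regret on instances where the problem without uncertainty takes $O(n)$ steps. We also give an $n^{2+o(1)}$ algorithm for edge-connectivity with fixed $k$, and a nearly linear algorithm for $k\le2$.

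*Keywords:* Minmax regret optimization; Bottleneck problems; Steiner subnetworks; Lower bounds

## 1. Introduction

Interval uncertainty makes many easy optimization problems NP-hard under the minmax regret criterion. Problems with a minimax objective are an exception. Averbakh [3] showed that only one extreme scenario per uncertain weight needs to be examined. For a bottleneck problem, a minmax regret solution is therefore found by solving the problem without uncertainty (the *nominal* problem) about once for each element of a nominal optimal solution.

The network examples in [3] are the bottleneck spanning tree problem, the bottleneck path problem, and the bottleneck Steiner subnetwork problems with $k$-connectivity constraints of Averbakh and Berman [4]. For the last of these, the bound stated in [3] is $O(nm+n^2\log n)$ for $k\le3$, on a network with $n$ nodes and $m$ edges. The nominal problems that the method solves are almost identical, so one may hope to share work among them. Volgenant and Duin [19] did reduce the complexity for several problems, including bottleneck Steiner trees and bottleneck assignment. We know of no earlier lower bound that limits such improvements for these network problems.

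We give such bounds for every fixed $k\ge3$. They hold for edge- and node-connectivity, for absolute and relative regret, and on networks with two terminals and maximum degree $k+1$. On such networks the bound of [3] for $k=3$ reads $O(n^2\log n)$.

Our first result is a linear-time reduction after which an optimal solution lists the values of a given Boolean circuit on all inputs (Theorem 2). Thus a polynomial improvement for this one example would carry over to every bottleneck problem with a feasibility circuit of almost linear size. Under a hypothesis on satisfiability of general circuits, even approximation within any finite factor is impossible in $O(n^{2-\varepsilon})$ time (Theorem 3).

Our second result needs no hypothesis. It concerns straight-line programs built from arbitrary monotone operations, a model that can express the reduction of [3]. There, the linear overhead is optimal up to a polylogarithmic factor (Theorem 4).

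Two upper bounds complete the picture (Theorems 5 and 6). Under the same hypothesis, they show that $k=3$ is the first hard case and that the exponent for edge-connectivity is exactly 2. For node-connectivity with $k\ge3$ we prove no new upper bound.

Several ingredients come from earlier work. Simulation of monotone circuits by degree or connectivity requirements goes back to the P-completeness proofs of Anderson and Mayr [1] and of Kirousis, Serna and Spirakis [13]. Couto and Fernandes [6] and Majewski and Pilipczuk [14] used such simulations for lower bounds on dynamic $k$-cores and degeneracy, and [6] also finds a boundary between $k=2$ and $k=3$. Those reductions supply the inputs of the circuit through a sequence of updates. Here the instance is static, and the regret criterion does the enumeration. Our removal of negations resembles that of Berkowitz [5]. The unconditional bound applies the counting method of Haken and Cook [8] and Jukna [12] to a set system of the kind used by Andreev [2].

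Section 2 defines the problems and represents circuits by networks. Section 3 contains the reductions, Section 4 the unconditional bound, and Section 5 the algorithms. Two technical proofs are placed in the appendix.

## 2. Notation and general framework

A bottleneck problem has a finite ground set $E$ and a nonempty family $A$ of nonempty subsets of $E$, the *feasible solutions*. Each $e\in E$ has an interval $[w_e^-,w_e^+]$ with $w_e^->0$. A *scenario* $S$ picks a weight $w_e^S$ from each interval. Put $F(S,X)=\max_{e\in X}w_e^S$ and $F^*(S)=\min_{X\in A}F(S,X)$. The worst-case absolute and relative regrets of $X\in A$ are

$$Z_1(X)=\max_S\,\bigl(F(S,X)-F^*(S)\bigr),\qquad Z_2(X)=\max_S\frac{F(S,X)-F^*(S)}{F^*(S)} .$$

Let $G=(V,E)$ be a simple connected undirected network with $n$ nodes and $m$ edges, and let $T\subseteq V$ be a set of at least two *terminals*. Let $A$ consist of the edge sets of the $k$-connected subnetworks that contain $T$. Here "$k$-connected" means either $k$-edge-connected or $k$-node-connected, and a statement that does not specify holds for both. As in [3], the requirement applies to the whole subnetwork, including its non-terminal nodes. Our lower bounds make no claim about the variant that asks only for $k$ disjoint paths between terminals. For $j=1,2$ we consider

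**Problem ROBST-$j(k)$.** Minimize $Z_j(X)$ over $X\in A$.

The optimal value is denoted by $Z_j^*$. Throughout, $k$ is a constant and $j$ is either 1 or 2. Running times refer to a random access machine with unit-cost operations on weights.

In any bottleneck problem, call $Y\subseteq E$ *sufficient* if it contains a feasible solution. We write $Y-e$ for $Y\setminus\{e\}$. Let

$$E(t)=\{e\in E: w_e^-\le t\},\qquad D(e)=\min\{t: E(t)-e\text{ is sufficient}\},$$

with $D(e)=\infty$ if there is no such $t$. Define

$$\rho_1(e)=\max\{w_e^+-D(e),\,0\},\qquad \rho_2(e)=\max\{w_e^+/D(e)-1,\,0\}.$$

The following is a form of Theorem 1 of [3].

**Lemma 1.** *In any bottleneck problem, $Z_j(X)=\max_{e\in X}\rho_j(e)$ for all $X\in A$.*

**Proof.** Let $e\in X$ have $\rho_j(e)>0$. Let $S$ put $e$ at its upper bound and all other elements at their lower bounds. Then $F(S,X)\ge w_e^+$ and $F^*(S)\le D(e)$, so $Z_j(X)\ge\rho_j(e)$. Also $Z_j(X)\ge0$.

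Conversely, suppose that $F(S,X)>F^*(S)$, and let $e$ be a heaviest element of $X$ under $S$. An optimal solution for $S$ avoids $e$, so $F^*(S)\ge D(e)$. Since $F(S,X)\le w_e^+$, the regret under $S$ is at most $\rho_j(e)$. □

Once all values $D(e)$ are known, it therefore remains to solve one nominal problem, with weights $\rho_j$.

A *circuit* has one output and consists of inputs, two-argument AND and OR gates, and NOT gates. Its *size* is the number of inputs and gates. Constants can be written as $x\wedge\neg x$ and $x\vee\neg x$. A circuit is *monotone* if it has no NOT gates. A monotone circuit with input set $I$ *accepts* $Y\subseteq I$ if it outputs 1 when exactly the inputs in $Y$ equal 1.

**Theorem 1.** *Let $k\ge3$. From a monotone circuit $\Gamma$ of size $s$ one can construct in $O(s)$ time a network $G(\Gamma)$ with two terminals and maximum degree at most $k+1$, and identify the inputs of $\Gamma$ with a set $I$ of its edges, so that:*

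(a) *if $X$ is feasible, then $\Gamma$ accepts $X\cap I$;*

(b) *if $\Gamma$ accepts $Y$, then a feasible $X$ with $X\cap I=Y$ exists and can be found in $O(s)$ time.*

The proof is given in the appendix.

In $G(\Gamma)$, edges outside $I$ will always have the interval $[1,1]$, and edges in $I$ will have lower bounds at least 1. Theorem 1 then has the following immediate consequences.

**Observation 1.** Every $e\notin I$ has $\rho_j(e)=0$. For $e\in I$, the value $D(e)$ is the least $t$ such that $\Gamma$ accepts $(I\cap E(t))-e$. For each scenario $S$, the value $F^*(S)$ is obtained by evaluating $\Gamma$ on the weights of $I$, with max for AND and min for OR. In particular, given $\Gamma$, the nominal problem is solved in linear time.

Next we make the absence of one input specify an entire assignment. Take inputs $a_x$, $x\in\{0,1\}^N$, called *triggers*, and let $U$ be the set of all triggers. For $1\le i\le N$ and $\beta\in\{0,1\}$ put

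$$\ell_{i\beta}=\bigwedge\{a_x: x_i\ne\beta\}. \tag{1}$$

These functions can be computed together with $O(2^N)$ AND gates. First compute, along a binary tree, the conjunction of the triggers with each given prefix. Then $\ell_{i\beta}$ is the conjunction of $2^{i-1}$ of the values for prefixes of length $i$.

On $U$, all $\ell_{i\beta}$ equal 1. On $U-a_x$, we have $\ell_{i\beta}=1$ exactly when $x_i=\beta$. If $a_x$ and $a_{x'}$ are both missing and $x_i\neq x'_i$, then $\ell_{i0}=\ell_{i1}=0$.

**Lemma 2.** *From a circuit $C$ of size $s$ with $N\ge1$ inputs one can construct in $O(s+2^N)$ time a monotone circuit $\Gamma_C$ with input set $U$ that accepts exactly $U$ and the sets $U-a_x$ with $C(x)=1$.*

**Proof.** By De Morgan's laws, $O(s)$ AND and OR gates compute every gate of $C$ and its negation from the literals $x_i,\neg x_i$. Substitute $\ell_{i1}$ for $x_i$ and $\ell_{i0}$ for $\neg x_i$. The resulting circuit outputs 1 on $U$ and $C(x)$ on $U-a_x$. Take its conjunction with $\bigwedge_i(\ell_{i0}\vee\ell_{i1})$, which equals 1 exactly when at most one trigger is missing. □

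## 3. Robust Steiner subnetworks and circuit evaluation

Call an instance of Problem ROBST-$j(k)$ *restricted* if it has two terminals, maximum degree at most $k+1$, and all interval endpoints in $\{1,2,3\}$. Restricted instances have $m=O(n)$.

### 3.1. Optimal solutions

**Theorem 2.** *Let $k\ge3$. From a circuit $C$ of size $s$ with $N\ge 1$ inputs one can construct in $O(s+2^N)$ time a restricted instance with distinguished edges $a_{x0},a_{x1}$, $x\in\{0,1\}^N$, such that $Z_j^*=1$ and every feasible $X$ with $Z_j(X)<2$ satisfies*

$$a_{x\beta}\in X\iff C(x)=\beta\qquad\text{for all }x\text{ and }\beta.$$

**Proof.** Let $C'$ be a circuit of size $O(s)$ with $N+1$ inputs such that $C'(x,\beta)=1$ exactly when $\beta\ne C(x)$. The triggers of $\Gamma_{C'}$ are the $a_{x\beta}$. Call $a_{x\beta}$ *right* if $\beta=C(x)$, and *wrong* otherwise. With one more input $r$, put

$$\Gamma=\Gamma_{C'}\ \vee\ \Bigl(r\wedge\bigwedge_x(a_{x0}\vee a_{x1})\Bigr).$$

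In $G(\Gamma)$, give every trigger the interval $[1,3]$, and give $r$ the interval $[2,2]$.

We have $I\cap E(1)=U$ and $I\cap E(2)=U\cup\{r\}$. The circuit $\Gamma$ accepts $U$. For a trigger $a$, it accepts $U-a$ exactly when $a$ is wrong, and it always accepts $(U-a)\cup\{r\}$. Observation 1 gives the following values.

| $e$ | $D(e)$ | $\rho_1(e)$ | $\rho_2(e)$ |
|---|---|---|---|
| $r$ | 1 | 1 | 1 |
| right trigger | 2 | 1 | 1/2 |
| wrong trigger | 1 | 2 | 2 |

Let $Y^*$ consist of $r$ and the right triggers. It is accepted by $\Gamma$. By Theorem 1(b) and Lemma 1, some feasible solution has regret 1.

Now let $X$ be feasible with $Z_j(X)<2$. By Lemma 1, $X\cap I\subseteq Y^*$. Thus $X$ misses at least $2^N\ge2$ triggers, and $\Gamma_{C'}$ rejects $X\cap U$. By Theorem 1(a), $X$ must contain $r$ and a trigger from each pair. Hence $X\cap I=Y^*$ and $Z_j(X)=1$. □

In the next two corollaries, $k\ge3$ and $0<\varepsilon\le1$. By an *algorithm* we mean a deterministic algorithm that, on restricted instances, finds an optimal solution of Problem ROBST-$j(k)$, or a solution within a fixed factor smaller than 2 of the optimum.

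**Corollary 1.** *Suppose that some algorithm runs in $O(n^{2-\varepsilon})$ time. Consider any bottleneck problem on $m\ge2$ elements, given with a circuit $\Phi$ of size $s\ge m$ that tests whether a set is sufficient. Then its absolute and relative minmax regret versions can be solved in $O(s^{2-\varepsilon}\log m)$ time plus the time for one nominal problem.*

**Proof.** Number the elements $e_1,\dots,e_m$ by nondecreasing lower bound. To find $D(e_i)$, we search for the least $h$ such that $\{e_1,\dots,e_h\}-e_i$ is sufficient. Run these $m$ binary searches simultaneously, in $O(\log m)$ rounds.

In one round, let $h(i)$ be the index probed by search $i$. Build a circuit whose $\lceil\log_2m\rceil$ inputs encode an index. A decoder with $O(m)$ gates produces signals $y_1,\dots,y_m$, where $y_i=1$ exactly when the encoded index is $i$. The signals $v_h=\bigvee\{y_i:h(i)\ge h\}$ take $O(m)$ further gates when computed in the order $h=m,\dots,1$. Feed $v_h\wedge\neg y_h$ into the $h$th input of $\Phi$.

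On input $i$, this circuit answers the probe of search $i$. Its size is $O(s)$, so Theorem 2 gives all $m$ answers in $O(s^{2-\varepsilon})$ time. Lemma 1 completes the proof. □

For $s=m^{1+o(1)}$, the time is $m^{2-\varepsilon+o(1)}$, whereas evaluating $\Phi$ separately for each element takes $m^{2+o(1)}$. In this sense the example with $k=3$ is a hardest case for the method of [3].

**Corollary 2.** (a) *If some algorithm runs in $O(n^{2-\varepsilon})$ time, then every statement $Q_1x_1\cdots Q_Nx_N\,[C(x)=1]$, where $Q_i\in\{\exists,\forall\}$ and $C$ is a circuit of size $s$, can be decided in $O(2^{(1-\varepsilon/2)N}s^2)$ time.*

(b) *If some algorithm runs in $O(n^2/\log^cn)$ time for every constant $c$, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

**Proof.** We use a standard splitting of the variables (see [21]). Keep the first $\lceil N/2\rceil$ variables as inputs, and make one copy of $C$ for each assignment of the others. Combine the copies by a binary tree, with OR gates for existential variables and AND gates for universal ones. The resulting circuit has size $O(2^{N/2}s)$.

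Theorem 2 gives an instance with $2^{N/2}\le n=O(2^{N/2}s)$ whose solution is the truth table of this circuit. The remaining quantifiers are evaluated on the table in $O(2^{N/2})$ time. This proves (a).

Under the assumption of (b), the same procedure decides satisfiability in time $2^Ns^2/N^{\omega(1)}$. Williams [20] proved that $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ if satisfiability of circuits with $N$ inputs and $N^d$ gates can be decided deterministically in time $2^N/N^{\omega(1)}$ for every fixed $d$. □

### 3.2. Approximate solutions

**Hypothesis H.** For no $\varepsilon>0$ does a bounded-error randomized algorithm decide satisfiability of circuits of size $s$ with $N$ inputs in time $2^{(1-\varepsilon)N}s^{O(1)}$.

The circuits in this hypothesis are unrestricted. We do not assume the Exponential Time Hypothesis for CNF formulas, which has recently been reported to fail (see [15]), or its strong form. To our knowledge, Hypothesis H remains open.

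**Theorem 3.** *Let $k\ge3$ and $\varepsilon>0$. Under Hypothesis H, no $O(n^{2-\varepsilon})$ algorithm, deterministic or bounded-error randomized, finds a solution of zero regret in every restricted instance of Problem ROBST-$j(k)$ that has one. In particular, no such algorithm has a finite approximation ratio.*

**Proof.** Suppose that such an algorithm exists, with $\varepsilon\le1$. Let $C$ be a circuit of size $s$ with $N$ inputs. We isolate a satisfying assignment by sampling, in the spirit of [18]. For each $i=1,\dots,N+1$, choose $R\subseteq U$ by including each trigger independently with probability $2^{-i}$. In $G(\Gamma_C)$, give the edges of $R$ the interval $[1,2]$ and all other edges $[1,1]$, and run the algorithm. If its output misses exactly one trigger $a_x$, test whether $C(x)=1$.

Suppose that $R$ contains exactly one trigger $a_x$ with $C(x)=1$. Then $\rho_j(a_x)=1$. Every other edge has $w_e^+=1$ or $D(e)=\infty$, so it has $\rho_j(e)=0$. By Theorem 1 and Lemmas 1 and 2, solutions of zero regret exist, and each of them meets $U$ in $U-a_x$. A successful run therefore reveals $x$.

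If $C$ has $K\ge1$ satisfying assignments, then $1/4<K2^{-i}\le1/2$ for one of the values $i$. For this value, the above event has probability

$$K2^{-i}(1-2^{-i})^{K-1}\ge K2^{-i}(1-K2^{-i})\ge 1/8 .$$

A constant number of repetitions thus decides satisfiability with bounded error in $O(N(s+2^N)^{2-\varepsilon})$ time. Applying this after the splitting in the proof of Corollary 2 gives time $2^{(1-\varepsilon/2)N}s^{O(1)}$, contrary to Hypothesis H. □

## 4. An unconditional bound for monotone programs

By Lemma 1, $Z_j^*$ is a nondecreasing function of the numbers $w_e^+$ and $-w_e^-$. A *monotone program* for a fixed network starts from these numbers and any real constants. It performs a fixed sequence of steps, each applying a nondecreasing function $\mathbb R^2\to\mathbb R$ to two earlier values. The functions are arbitrary: minimum, maximum and sum are examples. The program may depend on the network in any way, but it does not branch. This is the monotone real circuit model of Pudlák [16].

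**Theorem 4.** *Let $k\ge3$. For infinitely many $n$ there is an $n$-node network with two terminals, maximum degree at most $k+1$, and a set $I$ of edges with the following properties. Consider the instances in which the edges outside $I$ have weight 1 and the intervals of the edges in $I$ lie in $[1,2]$.*

(a) *The value $F^*(S)$ is computed from the weights in $S$ by a fixed sequence of $O(n)$ minimum and maximum operations.*

(b) *The value $Z_j^*$ is computed by a monotone program with $O(n^2)$ steps.*

(c) *Every monotone program that computes $Z_j^*$, or approximates it within a finite factor, has $\Omega(n^2/\log^6n)$ steps.*

We need the following lemma, which is proved in the appendix by the method of [8,12].

**Lemma 3.** *Let $\mathcal P$ be a family of $M\ge2$ subsets of a finite set $W$, and let $b=\lceil\log_2M\rceil$. Suppose that each member has at least $3(b+1)$ elements and that any two members share at most one element. Consider a straight-line program with argument $Y\subseteq W$, in which each initial value is a nondecreasing function of one indicator $[d\in Y]$, $d\in W$, and each step is a nondecreasing function of two earlier values. If its output is positive when $Y$ contains a member of $\mathcal P$ and zero otherwise, then it has at least $M/(4b^2)$ steps.*

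**Proof of Theorem 4.** The network will be $G(\Gamma)$ for a monotone circuit $\Gamma$, so (a) follows from Observation 1.

For (b), fix $e\in I$. Evaluate $\Gamma$ on the numbers $-w_f^-$, with min for AND and max for OR, and with $-\infty$ in place of $-w_e^-$. This gives $-D(e)$. The symbol $-\infty$ can be eliminated by simplification, unless $D(e)$ is identically infinite, in which case $\rho_j(e)=0$. One more step gives $\rho_j(e)$. A final evaluation of $\Gamma$ as in (a), on the values $\rho_j(e)$, gives $Z_j^*$.

To define $\Gamma$, let $q$ be a prime, and put $M=q^2$, $b=\lceil\log_2M\rceil$, $L=3(b+1)$ and $N=\lceil\log_2q\rceil$. Take $q$ large enough that $L\le q$. Let $W$ be a set of inputs $d_{h,z}$, where $0\le h<L$ and $z\in\mathbb Z_q$. Let $\mathcal P$ consist of the $M$ *lines*

$$P_{x,y}=\{d_{h,\,y+hx}:0\le h<L\},\qquad x,y\in\mathbb Z_q .$$

We call $x$ the slope. Since $q$ is prime and $L\le q$, two lines share at most one element.

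The inputs of $\Gamma$ are $W$ and the triggers $a_x$, $x\in\{0,1\}^N$. We read $x$ also as the residue $\sum_ix_i2^{i-1}$ modulo $q$, so that every slope occurs. Using (1), put $d^0_{h,z}=d_{h,z}$ and

$$d^i_{h,z}=\bigl(\ell_{i0}\wedge d^{i-1}_{h,z}\bigr)\vee\bigl(\ell_{i1}\wedge d^{i-1}_{h,\,z+h2^{i-1}}\bigr),\qquad i=1,\dots,N,$$

$$\Gamma=\Bigl(\bigwedge_xa_x\Bigr)\vee\bigvee_{y\in\mathbb Z_q}\ \bigwedge_{0\le h<L}d^N_{h,y}.$$

The size of $\Gamma$ is $O(NLq)$, so $q\le n=O(q\log^2q)$.

If $a_x$ is the only missing trigger, then $d^N_{h,y}=d_{h,y+hx}$. Hence, for $Y\subseteq W$, the circuit accepts $(U-a_x)\cup Y$ exactly when $Y$ contains a line of slope $x$. Also, $U$ is the only accepted set disjoint from $W$.

For $Y\subseteq W$, give the edges of $U\cup Y$ the interval $[1,2]$ and the edges of $W\setminus Y$ the interval $[2,2]$. Then all $\rho_j(e)$ lie in $\{0,1\}$. Each $d\in W$ has $D(d)=1$, and so $\rho_j(d)=1$. It follows from Theorem 1 and Lemma 1 that $Z_j^*=0$ exactly when all triggers have $\rho_j=0$. But $\rho_j(a_x)=1$ exactly when $D(a_x)=1$, that is, when $Y$ contains a line of slope $x$. Thus $Z_j^*=1$ if $Y$ contains a line, and $Z_j^*=0$ otherwise.

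On these instances $-w_d^-=[d\in Y]-2$ for $d\in W$, and all other initial values are constant. A finite-factor approximation of $Z_j^*$ is positive when $Z_j^*=1$ and zero when $Z_j^*=0$. Lemma 3 therefore gives at least $q^2/(4b^2)=\Omega(n^2/\log^6n)$ steps. □

## 5. Upper bounds

Both algorithms compute all values $D(e)$. They then solve the nominal problem with weights $\rho_j$ by binary search on a threshold. Let $t_0$ be the least $t$ for which $E(t)$ is sufficient.

### 5.1. Edge-connectivity

**Theorem 5.** *For every fixed $k$, the edge-connectivity version of Problem ROBST-$j(k)$ can be solved deterministically in $n^{2+o(1)}$ time.*

**Proof.** For fixed $k$, Saranurak and Yuan [17] compute the partition of the nodes into maximal $k$-edge-connected subgraphs deterministically in $O(m+n^{1+o(1)})$ time. An edge set is sufficient exactly when $T$ lies in one class of its partition.

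Scan the edges by nondecreasing lower bound. Reject an edge $f$ if both its ends lie in a $(k+1)$-edge-connected subnetwork $K_f$ of the edges already kept, and keep it otherwise. Let $E'$ be the set of kept edges.

The set $E'$ contains no $(k+2)$-edge-connected subnetwork with two or more nodes, because the last edge of such a subnetwork would have been rejected. So each subnetwork of $(V,E')$ with two or more nodes has a cut of at most $k+1$ edges. Induction gives $|E'|\le(k+1)(n-1)$; a similar count appears in [7]. The partition for $k+1$ need only be recomputed when an edge is kept, so the scan takes $O(m\log n)+n^{2+o(1)}$ time.

Let $X\subseteq E(t)-e$ be feasible. Replace each rejected $f\in X$ by $K_f-e$. This subnetwork is $k$-edge-connected, contains both ends of $f$, and lies in $E'\cap E(t)$. After the deletion of any $k-1$ edges, $X$ and every $K_f-e$ remain connected, so the new subnetwork is feasible. Therefore $E(t)-e$ is sufficient exactly when $(E'\cap E(t))-e$ is.

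The same argument without $e$ shows that $E'\cap E(t_0)$ is sufficient, so $D(e)=t_0$ for $e\notin E'$. Each of the $O(n)$ other values is found by $O(\log n)$ tests on networks with $O(n)$ edges. The final nominal problem needs $O(\log n)$ tests on subnetworks of $G$. Since $m\le n^2$, the total time is $n^{2+o(1)}$. □

Thus, for edge-connectivity with fixed $k\ge3$, the nominal problem takes almost linear time, while under Hypothesis H the best exponent of $n$ for the minmax regret problem is exactly 2.

### 5.2. The case $k\le2$

The next theorem shows that the restriction $k\ge3$ in Theorem 3 is necessary. Faster algorithms than that of [3] for Steiner trees were already given in [19]. We do not try to optimize the logarithmic factor.

**Theorem 6.** *For $k\le2$, Problem ROBST-$j(k)$ can be solved deterministically in $O(m\log^6n)$ time.*

**Proof.** Sufficiency can be tested in linear time by depth-first search, so only the computation of the values $D(e)$ needs attention. Three transformations, each of linear size, bring all cases to one form.

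1. For $k=1$, double every edge. The terminals are connected in $E(t)-e$ exactly when they lie in a 2-edge-connected subnetwork of the doubled $E(t)$ with one copy of $e$ removed.
2. For 2-edge-connectivity, replace each node $v$ by a cycle of $\deg(v)+3$ nodes whose edges get the smallest lower bound. Attach each edge at $v$ to its own node of the cycle. If $v\in T$, make one node of the cycle a terminal. The new network is simple and has maximum degree 3, so its 2-edge-connected and 2-node-connected subnetworks containing the terminals coincide.
3. For 2-node-connectivity, subdivide every edge and give both halves its lower bound. Deleting an edge now corresponds to deleting one half.

We are left with 2-node-connectivity, where terminals are pairwise nonadjacent and every edge has an end of degree 2. An edge set is then sufficient exactly when it connects $T$ and no node separates two terminals other than itself. Indeed, in that case every two terminals share a 2-node-connected block, and by the tree structure of blocks they all share one.

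Take a feasible $X^0\subseteq E(t_0)$. For $e\notin X^0$ we have $D(e)=t_0$. Compute in linear time the tree of triconnected components of $X^0$ [11]; these are bonds, maximal polygons and 3-connected graphs. An edge $e\in X^0$ has an end of degree 2, so it is a side of a polygon. The other sides represent single edges or 2-node-connected subnetworks. These are the blocks of $X^0-e$, and they form a chain joined at corners of the polygon.

For each polygon, list in cyclic order the terminals at its corners, together with one interior terminal from each side whose subnetwork has one. Two passes over the tree find all these lists in linear time. Let $y_e$ and $z_e$ be the first and last listed terminals along the chain $X^0-e$.

We claim that, for $t\ge t_0$, the set $E(t)-e$ is sufficient unless some third node separates $y_e$ from $z_e$ in it. Suppose that it is not sufficient. Since $X^0-e$ connects $T$, some node $x$ separates two terminals $y,z$ in $E(t)-e$. Then $x$ is a cut node of the chain. Its removal leaves exactly two components of the chain, one containing $y$ and the other $z$. As both components contain terminals, one contains $y_e$ and the other $z_e$. Hence $x$ separates $y_e$ from $z_e$ in $E(t)-e$. Conversely, such a separation clearly rules out sufficiency.

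If $y_e=z_e$, it follows that $D(e)=t_0$. Otherwise each probe in a binary search for $D(e)$ asks whether $y_e$ and $z_e$ share a block. Run all searches simultaneously. In each of the $O(\log n)$ rounds, insert the edges by nondecreasing lower bound. On reaching the threshold probed for $e$, delete $e$, ask the query, and reinsert $e$.

The deterministic data structure of Holm, de Lichtenberg and Thorup [10] supports insertions, deletions and these queries in $O(\log^5n)$ amortized time. Each round has $O(m)$ operations, which gives the bound. □

## Appendix

**Proof of Theorem 1.** By inserting one-argument OR gates, we may assume that each input or gate is used as an argument at most twice. The size remains $O(s)$.

For each input or gate $g$, create a *gadget* with nodes $u_g,p_g,p'_g,o_g,o'_g$. Join each of $p_g,p'_g$ to each of $u_g,o_g,o'_g$. If $g$ is an AND gate, add a node $v_g$ and the edge $u_gv_g$ to the gadget.

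For each use of $g$ as an argument of a gate $h$, add an edge called a *wire*. It starts at $o_g$ for the first use and at $o'_g$ for the second. It ends at $u_h$ if $h$ is an OR gate, and at $v_h$ if $h$ is an AND gate.

Add a *core*, which is a $k$-regular $k$-node-connected graph on a sufficiently large even number $O(s)$ of nodes. Harary's graphs [9] have these properties and can be built in linear time. An *anchor* is an edge from a gadget node to a core node that no other anchor uses. Give every gadget node $k-3$ *ordinary* anchors. Give $o_g$ and $o'_g$ one additional anchor each, denoted by $c_g$ and $c'_g$. If $g$ is an input, give $u_g$ one additional anchor; this is the edge of $I$ identified with $g$. The terminals are $p_g$ and $p'_g$ for the output $g$.

The nodes $p_g,p'_g,v_g$ have degree exactly $k$, and all nodes have degree at most $k+1$.

To prove (a), let $X$ be feasible. Under either notion of connectivity, each node of $X$ has degree at least $k$ in $X$. We show by induction along the circuit that if $X$ contains one of the nodes $p_g,p'_g,o_g,o'_g$, then $g$ has value 1 on $X\cap I$.

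Each of $o_g,o'_g$ has at most $k-1$ edges that do not lead to $p_g$ or $p'_g$. So in all cases $X$ contains $p_g$ or $p'_g$. It then contains all $k$ edges at that node, and hence the node $u_g$. The two edges from $u_g$ to $p_g,p'_g$ and its ordinary anchors number only $k-1$, so $X$ contains a further edge at $u_g$.

- If $g$ is an input, this edge is the edge of $I$ identified with $g$.
- If $g$ is an OR gate, this edge is a wire, and the corresponding argument has value 1 by induction.
- If $g$ is an AND gate, this edge is $u_gv_g$. Since $v_g$ has degree $k$, both its wires are in $X$, and both arguments have value 1 by induction.

As $X$ contains the terminals, the output has value 1.

To prove (b), let $X$ be the subnetwork induced by the core and the gadgets of all $g$ that have value 1 on $Y$. It contains the terminals, satisfies $X\cap I=Y$, and is found in linear time. We show that it is $k$-node-connected, and hence also $k$-edge-connected.

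Start from the core and add these gadgets in the order of evaluation. Suppose that the part $H$ built so far is $k$-node-connected, and consider the next gadget, dropping the subscript $g$. There is a path $R$ from $u$ to $H$. It is the input edge, a wire from an argument of value 1, or the edge $uv$ followed by a wire. The gadget nodes have the following paths to $H$, with symmetric paths for $p'$ and $o'$.

| Start | First path | Second path | Third path |
|---|---|---|---|
| $u$ | $R$ | $u,p,o$, then $c$ | $u,p',o'$, then $c'$ |
| $p$ | $p,u$, then $R$ | $p,o$, then $c$ | $p,o'$, then $c'$ |
| $o$ | $o,p,u$, then $R$ | $c$ | $o,p',o'$, then $c'$ |
| $v$ | one wire | the other wire | $v,u,p,o$, then $c$ |

Together with the ordinary anchors of the starting node, these are $k$ paths that share only their start and end at distinct nodes of $H$. After the deletion of at most $k-1$ nodes, the rest of $H$ is connected, and each remaining gadget node keeps a path to it. So the enlarged subnetwork is $k$-node-connected. □

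**Proof of Lemma 3.** Choose a random set $B\subseteq W$ by including each element independently with probability $1/4$. Let $\mathcal B$ be the family of sets that meet every member of $\mathcal P$. Since $(3/4)^3<1/2$,

$$\Pr[B\in\mathcal B]\ge1-M(3/4)^{3(b+1)}\ge1/2 .$$

Regard each value $g$ of the program as a function of $Y$. Say that $g$ *separates* a pair $(P,B)\in\mathcal P\times\mathcal B$ if $g(P)>g(W\setminus B)$. The output separates every pair. If $g$ is computed from $g_1$ and $g_2$ and separates a pair, then by monotonicity $g_1$ or $g_2$ separates it too.

We go through the program and discard members of $\mathcal P$ and $\mathcal B$, so that the following conditions hold for every value $g$ already processed.

(i) Each remaining $P$ has a subset of size at most 1 that meets every remaining $B$ for which $g$ separates $(P,B)$.

(ii) Each remaining $B$ has a subset of size at most $b$ that meets every remaining $P$ for which $g$ separates $(P,B)$.

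Later discards cannot destroy these conditions. An initial value that depends on $[d\in Y]$ separates $(P,B)$ only if $d\in P\cap B$. It therefore satisfies both conditions, with the subsets $P\cap\{d\}$ and $B\cap\{d\}$.

Let $g$ be computed from $g_1$ and $g_2$. By taking unions, (i) and (ii) hold for $g$ with the sizes 2 and $2b$. Call a remaining $P$ *bad* if it violates (i) for $g$, and a remaining $B$ *bad* if it violates (ii) for $g$. We bound both kinds and then discard them all at once.

Let $Q$ be a set of size at most 1 contained in some bad $P$. Among the bad $P\supseteq Q$, choose one with the least $g(P)$. Since this $P$ is bad, there is a remaining $B$ disjoint from $Q$ such that $g$ separates $(P,B)$. By the choice of $P$, the value $g$ separates $(P',B)$ for every bad $P'\supseteq Q$. Hence each such $P'$ contains one of at most $2b$ fixed elements of $B$, and none of these lies in $Q$.

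Apply this to $Q=\emptyset$ and then to the resulting singletons. Every bad $P$ contains one of at most $4b^2$ fixed two-element sets. Each of these lies in at most one member of $\mathcal P$, so at most $4b^2$ members of $\mathcal P$ are bad.

Similarly, let $Q$ be a set of size at most $b$ contained in some bad $B$. Among the bad $B\supseteq Q$, choose one with the greatest $g(W\setminus B)$. There is a remaining $P$ disjoint from $Q$ such that $g$ separates $(P,B)$. Then $g$ separates $(P,B')$ for every bad $B'\supseteq Q$. Hence each such $B'$ contains one of at most two fixed elements of $P$, and neither lies in $Q$.

After $b+1$ rounds of this argument, every bad $B$ contains one of at most $2^{b+1}$ fixed sets of size $b+1$. The bad sets $B$ thus have total probability at most $2^{b+1}4^{-(b+1)}=2^{-(b+1)}$.

Suppose that the program has fewer than $M/(4b^2)$ steps. At the end some $P$ remains, and the remaining sets $B$ have total probability at least

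$$\frac12-\frac M4\,2^{-(b+1)}\ge\frac38 .$$

By (i) for the output, all these sets contain one fixed element of $P$. This event has probability $1/4$, a contradiction. □
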